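# Sinusoidal networks deeper than they are wide: limit law and a depth-independent spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Combette, Venaille and Pustelnik proposed an edge-of-chaos initialization for sinusoidal networks (SIREN). For this initialization, their limit theorem says that the pre-activation at a fixed input tends to zero. We determine the limit of the whole normalized pre-activation function when the width $N$ and the depth $L$ grow at an arbitrary ratio. When $L/N\to\infty$, the limit is neither constant nor Gaussian: up to a scalar factor, it is a field of correlation coefficients of an inverse Wishart matrix. We also prove that the frequency content of the network decays exponentially, with constants independent of width and depth. This accounts for a stability of the spectrum that those authors observed and left unexplained. Both results follow from a reduction, uniform in depth, of the network to a linear network divided by an explicit scalar function.

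## 1 Introduction

### 1.1 Context and Motivation

A SIREN (Sitzmann et al., 2020) represents an image, a sound or a physical field as a function of its coordinates. The frequencies present in this function before training matter, since spurious ones reappear as noise between the sample points.

Combette, Venaille and Pustelnik (2025), hereafter CVP, studied hidden weights uniform on $[-c_w/\sqrt N,c_w/\sqrt N]$ and biases $\mathcal N(0,c_b^2)$. Their Theorem 3.1 states that, in the mean-field limit of large width and depth, the pre-activation at one input converges to $\mathcal N(0,\sigma_a^2)$, with $\sigma_a$ given by the Lambert function. They recommend $(c_w,c_b)=(\sqrt3,0)$.

At this point $\sigma_a=0$. The theorem then gives a point mass and a variance $O(1/L)$, and says nothing about the shape of the function. CVP observe numerically that its spectrum neither spreads nor collapses with depth, and they leave the explanation open (their Section 3.3).

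An infinite-width calculation cannot settle this at all depths, because finite-width fluctuations become of order one after $N$ layers. Here we work with the finite network and its uniform weights, and we put no upper bound on the depth.

### 1.2 Related Work

**Frequency representation.** Yüce et al. (2022) and Novello et al. (2025) expand sine networks in harmonics and show how composition creates new frequencies. We bound these frequencies relative to the size of the output, uniformly in depth.

**Edge of chaos.** The kernel recursion is due to Poole et al. (2016) and Schoenholz et al. (2017). Roberts, Yaida and Hanin (2022) analyse the critical class that contains the sine. The closest work to ours is Combette, Pustelnik and Venaille (2026). They show that the correlation of two inputs has a nontrivial limit at criticality when $N\to\infty$ first, and they compute leading finite-size corrections. Their limiting correlation is our $K_\infty$.

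**Finite width.** The Gaussian limit at fixed depth is classical; see Hanin (2023), and Celli (2026) for rates with general weights. Hanin (2024) shows that $L/N$ controls the corrections at criticality. For $L$ proportional to $N$, Hanin and Nica (2020) obtain log-normal limits for matrix products. Li, Nica and Roy (2022) obtain a covariance diffusion for linear networks and for activations shaped towards the identity, and we use its linear case. Caesar (2026) computes finite-width growth rates of signals and distances. We know of no earlier identification of the function computed by a critical sine network with $L\gg N$.

**Exponential functionals.** Our limit law uses the matrix Dufresne identity of Rider and Valkó (2016). We also use their enlargement-of-filtration argument, which extends that of Matsumoto and Yor (2001).

### 1.3 Contributions

- An explicit limit law for the pre-activation function when $L/N\to\infty$, with convergence of all derivatives. The same proof covers every other ratio (Theorem 3.1).
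- Exponential decay of the spectrum for every width and every depth (Theorem 3.2), together with the absence of collapse (Proposition 3.1).
- A reduction to a normalized linear network, with a relative error that is small uniformly in depth (Theorem 4.1).

## 2 Preliminaries

### 2.1 Notation

Let $\Omega\subset\mathbb R^{n_0}$ be a compact box with nonempty interior, and fix a reference point $x_1\in\Omega$. Put
$$D_r=\{\zeta\in\mathbb C^{n_0}:\operatorname{dist}(\zeta,\Omega)<r\}.$$
For vectors of length $N$, write $|v|^2=N^{-1}\sum_i|v_i|^2$ and $\langle v,v'\rangle=N^{-1}\sum_iv_iv_i'$. The bracket is bilinear, also for complex vectors.

### 2.2 Choice of the architecture

The network is
$$z_1(x)=W_1x+b_1,\qquad h_\ell=\sin z_\ell,\qquad z_{\ell+1}=W_{\ell+1}h_\ell ,$$
with $N$ neurons per layer. For $L\ge2$, let $\Psi_L$ be the first coordinate of $z_L$. It is both a pre-activation of layer $L$ and the output of a scalar SIREN of depth $L$. We write $M_{j,i}=W_j\cdots W_{i+1}$, with $M_{i,i}=I$.

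## 3 Weight initialization

All parameters are independent, with entries
$$W_1\sim\mathcal U\Big(-\frac{\omega_0}{n_0},\frac{\omega_0}{n_0}\Big),\qquad W_\ell\sim\mathcal U\Big(-\sqrt{\tfrac3N},\sqrt{\tfrac3N}\Big)\ \ (\ell\ge2),\qquad b_1\sim\mathcal N(0,\beta^2).$$
The scheme of CVP is $\beta=0$. **When $\beta=0$ we assume $0\notin\Omega$.** Proposition 3.1 shows that this is necessary. When $\beta>0$ the box is arbitrary.

Let $\varphi(x)=\prod_i\operatorname{sinc}(\omega_0x^{(i)}/n_0)$, where $x^{(i)}$ are the coordinates of $x$ and $\operatorname{sinc}u=\sin u/u$. The mean-field kernels are
$$K_1(x,x')=\tfrac12\big(\varphi(x-x')-e^{-2\beta^2}\varphi(x+x')\big),$$
$$K_{\ell+1}(x,x')=e^{-\frac12(K_\ell(x,x)+K_\ell(x',x'))}\sinh K_\ell(x,x').\tag{1}$$
The limit $K_\infty=\lim_\ell \ell K_\ell$ exists and equals $1$ on the diagonal (Lemma A.2).

### 3.1 Pre-activation distribution

Take points $x_1,\dots,x_p\in\Omega$, and let $\Gamma$ be the symmetric square root of the matrix $(K_\infty(x_a,x_b))_{a,b}$.

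Let $S$ be the Gram matrix of $p+1$ independent standard Gaussian vectors in $\mathbb R^{p+2}$. Define
$$\Sigma=\begin{pmatrix}\Gamma&0\\0&1\end{pmatrix}S^{-1}\begin{pmatrix}\Gamma&0\\0&1\end{pmatrix},\qquad F_\infty(x_a)=\frac{\Sigma_{a,p+1}}{\sqrt{\Sigma_{aa}\,\Sigma_{p+1,p+1}}}.\tag{2}$$

For finite ratios, let $B$ be a $p\times p$ matrix of independent Brownian motions and $g$ an independent standard Gaussian vector. Define
$$dX_s=X_s\,dB_s-\tfrac p2X_s\,ds,\quad X_0=I,\quad A_t=\int_0^tX_sX_s^{\mathsf T}ds,\quad F_t(x_a)=\frac{(\Gamma X_tg)_a}{\sqrt{(\Gamma A_t\Gamma)_{aa}/t}},\tag{3}$$
with $F_0(x_a)=(\Gamma g)_a$. The following theorem is proved in Appendix A.7.

**Theorem 3.1 (Pre-activation function of SIREN).** *Let $N,L\to\infty$ with $L/(2N)\to t\in[0,\infty]$.*

1. *If $t=\infty$, then $\Psi_L/|\Psi_L(x_1)|$ converges in distribution in $C^\infty(\Omega)$. The values of the limit at $x_1,\dots,x_p$ have the law of $(F_\infty(x_a)/|F_\infty(x_1)|)_a$.*
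2. *If $t<\infty$, then $\sqrt L\,\Psi_L$ converges in distribution in $C^\infty(\Omega)$. The values of the limit have the law of $(F_t(x_a))_a$.*

**Remark 3.1.** Part 1 is the main statement. It allows $L$ to grow arbitrarily fast with $N$. In that regime even $\sqrt N\,\Psi_L(x_1)$ tends to zero in probability, but the shape of the function has a limit. Part 2 connects this regime to the mean-field Gaussian process $F_0$.

**Remark 3.2.** Each $F_\infty(x_a)$ is uniform on $[-1,1]$. This is a known property of inverse Wishart correlations with these degrees of freedom (Barnard, McCulloch and Meng, 2000).

### 3.2 Fourier spectrum

The next result involves no limit. It is proved in Appendix A.6.

**Theorem 3.2 (Depth-independent spectrum).** *For every $\eta>0$ there is $R=R(\eta,\Omega,x_1,\omega_0,\beta)$ such that, for all $N\ge1$ and $L\ge2$, with probability at least $1-\eta$,*
$$\sup_{D_{1/R}}|\Psi_L|\le R\,|\Psi_L(x_1)|.\tag{4}$$
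*On the same event, for every $\Lambda>0$ there is a trigonometric polynomial $T_\Lambda$ with frequencies of norm at most $\Lambda$ such that*
$$\sup_\Omega|\Psi_L-T_\Lambda|\le R\,e^{-\Lambda/R}\,|\Psi_L(x_1)|.\tag{5}$$

The bounds are relative to the output, which itself tends to zero with depth. By Cauchy's estimates, (4) also bounds input derivatives of every order on that same scale.

The following proposition, proved in Appendix A.8, rules out collapse and describes the role of the origin.

**Proposition 3.1.**

1. *For all $t\in[0,\infty]$ and distinct $x,x'\in\Omega$, the limit law of $\Psi_L(x)/\Psi_L(x')$ has no atom. Hence the limit function is almost surely nonconstant.*
2. *Suppose $\Omega$ contains points with $K_1(x,x')=0$, for instance $x=(\pi n_0/\omega_0)e_1$ and $x'=2x$. Then the limit for $t=\infty$ is not a random multiple of a centred Gaussian process.*
3. *If $\beta=0$, $0\in\Omega$ and $x_1\neq0$, the conclusion of Theorem 3.2 is false.*

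## 4 Scaling with depth and a simplified network

Keep the first $m$ layers and remove the sine from all later ones. With the same weights, set
$$u_j=\sqrt m\,M_{j,m}h_m,\qquad P_j=m+\sum_{i=m}^{j-1}\langle u_i,u_i\rangle,\qquad \widehat\Psi_L=\frac{u_{L,1}}{\sqrt{P_{L-1}}}.\tag{6}$$
These are functions of the input.

**Theorem 4.1 (Reduction at every depth).** *For all $k\ge0$ and $\varepsilon>0$,*
$$\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \sup_{L>m}\ \mathbb P\Big(\|\Psi_L-\widehat\Psi_L\|_{C^k(\Omega)}>\varepsilon\,|\widehat\Psi_L(x_1)|\Big)=0 .$$

The proof is completed in Appendix A.6. It has two stages.

On pre-activations of small variance $Q$, the sine acts as multiplication by $(1+Q)^{-1/2}$ plus a cubic term. The scalar factors multiply to give the denominator in (6). The cubic terms are almost orthogonal to linear functions of the weights, so only their squares accumulate. This controls depths up to a multiple of $N$.

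Later the signal decays exponentially, and an absolute error bound becomes useless. A small-ball estimate then shows that a matrix product of any length is unlikely to turn a small relative error into a large one.

## 5 Discussion, conclusion, perspectives

Under the CVP initialization, depth reduces the amplitude of a SIREN but leaves its frequency content bounded. The law of its shape changes at depths comparable to the width, from a Gaussian process to the field (2).

Without biases, the origin is an exception. A bias in the first layer alone removes it, which matters for the usual domain $[-1,1]^{n_0}$.

Our results concern the recommended point $(\sqrt3,0)$, at initialization. We do not obtain a convergence rate in Theorem 3.1 or the best constant in (5). These questions, and the effect of training, remain open.

## A Mathematical Appendix

Let $\mathcal F_j$ be generated by the first $j$ layers, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. We write $W=(w_{ik}/\sqrt N)$ for a hidden weight matrix, so that $\mathbb Ew^2=1$ and $\mathbb Ew^4=9/5$.

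For a Hilbert space $H$, always regarded as real, and $f\in H^k$, put $\|f\|^2=k^{-1}\sum_i\|f_i\|^2$. For deterministic $f\in H^N$,
$$\mathbb E\|Wf\|^2=\|f\|^2,\qquad \mathbb P\big(\|(Wf)_i\|>s\|f\|\big)\le2e^{-s^2/6}.\tag{7}$$
The tail bound is Hoeffding's inequality in Hilbert space (Pinelis, 1994).

Let $\mathcal A_r$ be the space of holomorphic functions in the Sobolev space $H^{n_0+1}(D_r)$. The domain is bounded and convex, of real dimension $2n_0$, so $\mathcal A_r$ is a Hilbert space and an algebra. We multiply its norm by a constant so that
$$\|ff'\|_r\le\|f\|_r\|f'\|_r,\qquad \sup_{D_r}|f|\le\|f\|_r .$$
We use two standard facts.

- **Interior estimate.** If $r<r'$, then $\|f\|_r\le C\|f\|_{L^2(D_{r'})}$.
- **Composition estimate.** On the set $\{\|f\|_r\le R,\ \operatorname{Re}f\ge1/R\}$, the maps $f\mapsto f^{\pm1/2}$ are bounded and Lipschitz in $\mathcal A_r$, with constants depending on $r$ and $R$.

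### A.1 Products of weight matrices

**Lemma A.1.** *Let $f,f'$ be nonzero deterministic vectors of length $N$, with entries in possibly different Hilbert spaces. Let $M_n$ be the product of the first $n$ of a sequence of independent copies of $W$, each multiplied on the left. The following hold with absolute constants.*

*(a) For any nonzero real matrix $J$ with $N$ columns, independent of $W$, and any $\lambda\ge1$,*
$$\mathbb P\Big(\frac{\|JWf\|}{\|f\|}>\lambda\frac{\|JWf'\|}{\|f'\|}\Big)\le C\lambda^{-1/4}.$$

*(b) For all $n\ge0$,*
$$\mathbb E\sup_{j\ge n}\|M_jf\|+\mathbb E\Big(\frac1N\sum_{j\ge n}\|M_jf\|^2\Big)^{1/2}\le Ce^{-cn/N}\|f\|.$$

*(c) For $n\le N$, we have $\mathbb E\|M_nf\|^{-1/2}\le C\|f\|^{-1/2}$.*

*Proof.* Condition on $J$. If it has $k$ rows, put $s(J)^2=k^{-1}\sum J_{il}^2$ and $Z_f=\|JWf\|/(s(J)\|f\|)$. Then $\mathbb EZ_f^2=1$.

Expanding in an orthonormal basis writes $Z_f^2$ as a convex combination of squares of forms $\xi=\sum a_{il}w_{il}$ with $\sum a_{il}^2=1$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986), so each $\xi$ has density at most $1/\sqrt6$. Jensen's inequality gives
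$$\mathbb EZ_f^{-3/4}\le C,\qquad\text{and hence}\qquad \mathbb EZ_f\ge c.\tag{8}$$
The event in (a) requires $Z_f>\sqrt\lambda$ or $Z_{f'}<1/\sqrt\lambda$. Markov's inequality proves (a).

Now let $v$ be real with $|v|=1$, and put $Y=|Wv|^2$. This is the mean of $N$ independent variables $\xi^2$, each with mean $1$, variance at least $4/5$ and bounded moments. Hence $\mathbb E(Y-1)^2\ge4/(5N)$ and $\mathbb E(Y-1)^{2k}\le C_kN^{-k}$. Hölder's inequality gives $\mathbb E|Y-1|\ge c/\sqrt N$. By Cauchy–Schwarz,
$$1-\mathbb E\sqrt Y=\tfrac12\mathbb E(\sqrt Y-1)^2\ge\tfrac18(\mathbb E|Y-1|)^2\ge c/N .$$
Thus $\mathbb E|M_nv|\le e^{-cn/N}$. For $n\ge1$, write $M_n=JW$. Then (8) gives
$$\mathbb E\|M_nf\|\le\|f\|\,\mathbb Es(J)\le C\|f\|\,\mathbb E|M_nv|.$$
Since $\|M_jf\|^2$ is a nonnegative martingale, the maximal inequality gives $\mathbb E\sup_{j\ge n}\|M_jf\|\le2\mathbb E\|M_nf\|$. The square root in (b) is at most $\sum_{k\ge0}\sup_{j\ge n+kN}\|M_jf\|$. This proves (b).

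For $y>0$ we have $y^{-1/4}\le1-\frac14(y-1)+C(y-1)^2(1+y^{-1/4})$. By (8),
$$\mathbb E\big[(Y-1)^2Y^{-1/4}\big]\le\big(\mathbb E(Y-1)^6\big)^{1/3}\big(\mathbb EY^{-3/8}\big)^{2/3}\le C/N .$$
So $\mathbb EY^{-1/4}\le1+C/N$, and iteration proves (c) for $v$. In general $\|M_nf\|^2/\|f\|^2$ is a convex combination of terms $|M_nv|^2$, and Jensen's inequality applies. ∎

We mostly apply (a) with $JW$ equal to the first row of $M_{L,n}$. Its constant does not depend on $L-n$.

### A.2 The first layers

**Lemma A.2.** *There is $r_0>0$ such that $\ell K_\ell$ converges uniformly on $D_{2r_0}\times D_{2r_0}$ to a bounded function $K_\infty$, with $K_\infty(\zeta,\zeta)=1$. For fixed $m$, as $N\to\infty$,*
$$\langle h_m(\zeta),h_m(\zeta')\rangle\to K_m(\zeta,\zeta')$$
*in probability, locally uniformly on $\mathbb C^{2n_0}$.*

*Proof.* Put $q_\ell=K_\ell(\zeta,\zeta)$. By (1), $1/q_{\ell+1}=1+\coth q_\ell$. On $\Omega$ we have $0<q_1\le1$, so $0<q_\ell\le1/\ell$. Therefore, on a complex neighbourhood of $\Omega$, the function $1/q_4$ is bounded and has real part at least $2$.

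We have $|\coth q-1/q|\le|q|$ for $|q|\le1/2$. Induction gives $\operatorname{Re}(1/q_\ell)\ge\ell/2$ for $\ell\geq4$. Summing the recursion then gives $q_\ell=1/\ell+O(\ell^{-2}\log\ell)$, uniformly on the neighbourhood.

Put $k_\ell=\ell K_\ell$. As long as $|k_\ell|\le4$, equation (1) gives
$$k_{\ell+1}=k_\ell\big(1+O(\ell^{-2}\log\ell)\big).$$
Choose $\ell_1$ so that the product of the upper bounds on these factors over $\ell\ge\ell_1$ is at most $2$. By Cauchy–Schwarz, $|k_{\ell_1}|\le1$ on $\Omega^2$. Hence $|k_{\ell_1}|\le2$ on a smaller complex neighbourhood. There, $k_\ell$ stays bounded by $4$ and converges uniformly.

We prove the second claim by induction on $m$, together with tightness of $N^{-1}\sum_i\|h_{m,i}\|_r^4$ for every $r$. For $m=1$ it is the law of large numbers.

Given $\mathcal F_m$, the functions $h_{m+1,i}$ are independent and identically distributed, with $\|h_{m+1,i}\|_r\le\exp\|z_{m+1,i}\|_r$. By (7), their conditional moments are bounded in terms of $\|h_m\|_r$. This gives the tightness, and lets us replace the empirical kernel by its conditional mean.

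That mean is $\frac12(\chi(a-a')-\chi(a+a'))$, where $a=h_m(\zeta)$, $a'=h_m(\zeta')$ and
$$\chi(a)=\prod_i\operatorname{sinc}\big(\sqrt{3/N}\,a_i\big)=\exp\Big(-\tfrac12\langle a,a\rangle+O\big(N^{-2}\textstyle\sum_i|a_i|^4\big)\Big).$$
The error tends to zero in probability, which yields (1). Tightness of the norms makes the convergence locally uniform. ∎

Since $|u_m(\zeta)|^2=\langle u_m(\zeta),u_m(\bar\zeta)\rangle$, the interior estimate gives a constant $R_0$ with the following property. For every large $m$, the event
$$\mathcal G=\Big\{\|u_m\|_{r_0}\le R_0,\ \inf_\Omega\langle u_m,u_m\rangle\ge\tfrac34\Big\}$$
has probability tending to one as $N\to\infty$.

### A.3 The denominator

**Lemma A.3.** *For each $\eta>0$ there are $r\in(0,r_0)$ and $R\ge1$ with the following property. For all large $m$ and all $N\ge N(m)$, with probability at least $1-\eta$, the event $\mathcal G$ holds and, for every $j\ge m$,*
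$$\|u_j\|_r\le R,\qquad\|P_j\|_r\le R\,(j\wedge N),\qquad\operatorname{Re}P_j\ge(j\wedge N)/R\ \text{ on }D_r .\tag{9}$$

*Proof.* Condition on $\mathcal F_m$ and work on $\mathcal G$. By Lemma A.1(b), there is $R_1=R_1(\eta)$ such that, outside probability $\eta/3$, both $\sup_j\|u_j\|_{r_0}^2$ and $N^{-1}\sum_j\|u_j\|_{r_0}^2$ are at most $R_1^2$. For $N\ge m$ this gives $\|P_j\|_{r_0}\le R_2(j\wedge N)$, with $R_2=R_2(\eta)$.

The process $\langle u_j,u_j\rangle$ is an $\mathcal A_{r_0}$-valued martingale. Each increment is the mean of $N$ conditionally independent centred terms. By (7), its conditional second moment is at most $C\|u_j\|_{r_0}^4/N$.

Stop this martingale when $\|u_j\|_{r_0}>R_1$. By Doob's inequality, it moves by more than $1/4$ before time $\delta N$ with probability at most $CR_1^4\delta$. Choose $\delta\in(0,1)$ to make this at most $\eta/3$, and take $N\ge m/\delta$.

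Outside these events, $\langle u_j,u_j\rangle\ge1/2$ on $\Omega$ for $j\le\delta N$. At real points $P_j$ increases with $j$. Hence $P_j\ge\delta(j\wedge N)/2$ on $\Omega$ for all $j\geq m$.

By Cauchy's estimate, the gradient of $P_j/(j\wedge N)$ is at most $CR_2$ on $D_{r_0/2}$. Its real part is therefore at least $\delta/4$ on some $D_r$ with $r=r(\eta)$. Finally choose $R$ large enough. ∎

Call this event $\mathcal E$. From now on $\|\cdot\|=\|\cdot\|_r$, and $\widehat h_j=P_j^{-1/2}u_j$.

### A.4 Depths up to a multiple of the width

**Lemma A.4.** *Fix an integer $T\ge1$. There is $C=C(r,R,T)$ such that, for small $\varepsilon$, large $m$ and $N\ge m$,*
$$\mathbb P\Big(\mathcal E,\ \max_{m\le j\le TN}\sqrt j\,\|h_j-\widehat h_j\|>C\varepsilon\Big)\le\frac C{m\varepsilon^2}.$$

*Proof.* Put $Q_j=\langle h_j,h_j\rangle$ and define
$$s_m=\sqrt m,\qquad s_{j+1}=s_j(1+Q_j)^{1/2},\qquad y_j=s_jh_j,\qquad e_j=y_j-u_j .$$
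Then $e_m=0$ and $s_j^2=m+\sum_{i=m}^{j-1}\langle y_i,y_i\rangle$. Let $\tau$ be the first $j$ at which (9) fails, or $\|e_j\|>\varepsilon$, or $j=TN$.

For $j<\tau$ we have $\|y_j\|\le R+1$ and
$$\|s_j^2-P_j\|\le(2R+1)\varepsilon j.\tag{10}$$
For small $\varepsilon$, it follows that $\operatorname{Re}s_j^2\ge j/(2RT)$. Since $s_j$ is positive on $\Omega$, it is the principal square root of $s_j^2$. The composition estimate gives $\|s_j^{-1}\|\le Cj^{-1/2}$, and so $\|Q_j\|\le C/j$. For large $m$ both norms are at most $1/2$. The binomial series therefore defines $s_{j+1}$, and the construction is valid up to and including time $\tau$.

Fix $j<\tau$ and put $Y=W_{j+1}y_j$. Expanding $y_{j+1,i}=(1+Q_j)^{1/2}s_j\sin(Y_i/s_j)$ gives
$$y_{j+1,i}=Y_i+\gamma_i+\rho_i,\qquad \gamma_i=\frac{3\langle y_j,y_j\rangle Y_i-Y_i^3}{6s_j^2},\qquad\|\rho_i\|\le Cj^{-2}e^{2\|Y_i\|}.$$
By (7),
$$\mathbb E_j\|\gamma\|^2\le Cj^{-2},\qquad\mathbb E_j\|\rho\|^2\le Cj^{-4},\qquad\mathbb E_j\|y_{j+1,i}\|^6\le C.\tag{11}$$

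The cubic term is nearly orthogonal to the weights. Indeed,
$$\mathbb E_j[w_{ik}Y_i]=\frac{y_{j,k}}{\sqrt N},\qquad \mathbb E_j[w_{ik}Y_i^3]=\frac{3\langle y_j,y_j\rangle y_{j,k}}{\sqrt N}-\frac{6\,y_{j,k}^3}{5N^{3/2}},$$
so that $\mathbb E_j[w_{ik}\gamma_i]=s_j^{-2}y_{j,k}^3/(5N^{3/2})$. Write $(\cdot,\cdot)$ for the Hilbert inner product, and put $d_j^2=N^{-1}\sum_k\|y_{j,k}\|^6$. Then
$$\big|\mathbb E_j(W_{j+1}e_j,\gamma)\big|=\frac1{5N^2}\Big|\sum_k\big(e_{j,k},s_j^{-2}y_{j,k}^3\big)\Big|\le\frac{C\|e_j\|d_j}{jN}\le\frac{C\|e_j\|d_j}{j^2}.$$

Since $e_{j+1}=W_{j+1}e_j+\gamma+\rho$ and $\|e_j\|\le1$, we obtain
$$\mathbb E_j\|e_{j+1}\|^2\le\|e_j\|^2+Cj^{-2}\big(1+\|e_j\|d_j\big).$$
The product $\|e_j\|d_j$ vanishes at $j=m$. For $j>m$, (11) gives $\mathbb E[d_j\mathbf 1_{j<\tau}]\le C$. Summing over $j$ yields $\mathbb E\|e_\tau\|^2\le C/m$.

On $\mathcal E$, outside probability $C/(m\varepsilon^2)$, we therefore have $\|e_j\|\le\varepsilon$ and (10) for all $j\le TN$. As $h_j=s_j^{-1}y_j$, the composition estimate finishes the proof. ∎

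### A.5 Depths beyond the width

**Lemma A.5.** *There are absolute constants $b_*,C$ with the following property. Condition on $\mathcal F_n$, and suppose $\sqrt N\|h_n\|\le b\le b_*$. Then for every $L>n$, with $v=(M_{L,n}h_n)_1$,*
$$\mathbb P\big(\|\Psi_L-v\|>Cb^{1/16}\|v\|\big)\le Cb^{1/64}.$$
*The same holds for the values at one real input, with $\mathbb R$ in place of $\mathcal A_r$.*

*Proof.* **Absolute error.** For $0<a\le1$, let $\tau$ be the first $j\ge n$ with $\sqrt N\|h_j\|>a$. Put $\rho_{j+1}=h_{j+1}-W_{j+1}h_j$. We have $\|\sin f-f\|\le\|f\|^3e^{\|f\|}$. So on $\{\tau>j\}$, (7) gives
$$\mathbb E_j\|\rho_{j+1}\|\le C\|h_j\|^3\le Ca^2\|h_j\|/N.\tag{12}$$
Moreover,
$$h_j=M_{j,n}h_n+\sum_{i=n}^{j-1}M_{j,i+1}\rho_{i+1}.$$
Let $\alpha_j=\mathbb E[\|h_j\|\mathbf 1_{\tau>j}]$. Lemma A.1(b) gives
$$\alpha_j\le Ce^{-c(j-n)/N}\|h_n\|+\frac{Ca^2}N\sum_{i=n}^{j-1}e^{-c(j-i)/N}\alpha_i .$$
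By Gronwall's inequality, there is an absolute $a_*>0$ such that, for $a\le a_*$,
$$\alpha_j\le Ce^{-c(j-n)/(2N)}\|h_n\|.\tag{13}$$

Put $\Delta=\sum_{i\ge n}\mathbf 1_{\tau>i}\sup_{j>i}\|M_{j,i+1}\rho_{i+1}\|$. Then $\|h_j-M_{j,n}h_n\|\le\Delta$ for $j\le\tau$, and
$$\mathbb E\Delta\le Ca^2\|h_n\|,\qquad\mathbb P(\tau<\infty)\le C\sqrt N\|h_n\|/a.\tag{14}$$
The first bound follows from (12), (13) and Lemma A.1(b). The second is Markov's inequality for $\Delta+\sup_j\|M_{j,n}h_n\|$.

**Relative error.** Put $n_k=(n+kN)\wedge(L-1)$ and $\delta_k=\sqrt b\,e^{-ck/4}$. Apply (13) and (14) with $a=a_*$. Outside probability $C\sqrt b$, we get $\sqrt N\|h_{n_k}\|\le\delta_k$ for every $k$ with $n_k<L-1$.

Fix such a $k$, condition on $\mathcal F_{n_k}$, and assume this bound at $n_k$. Put $f_k=M_{n_{k+1},n_k}h_{n_k}$. Restart (14) at $n_k$ with $a=\sqrt{\delta_k}$. Outside probability $C\sqrt{\delta_k}$,
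$$\|h_{n_{k+1}}-f_k\|\le\sqrt{\delta_k}\,\|h_{n_k}\| .$$
By Lemma A.1(c), $\|f_k\|\ge\delta_k^{1/4}\|h_{n_k}\|$ outside probability $C\delta_k^{1/8}$.

Let $v_k=(M_{L,n_k}h_{n_k})_1$. The first row of $M_{L,n_{k+1}}$ sends $f_k$ to $v_k$, and sends $h_{n_{k+1}}-f_k$ to $v_{k+1}-v_k$. Lemma A.1(a) with $\lambda=\delta_k^{-1/8}$ now gives, outside total probability $C\delta_k^{1/32}$,
$$\|v_{k+1}-v_k\|\le\delta_k^{1/8}\|v_k\| .$$
The sequence $v_k$ starts at $v$ and ends at $\Psi_L$. We conclude with a union bound and the estimate $\prod_k(1+\delta_k^{1/8})-1\le Cb^{1/16}$. ∎

### A.6 Proofs of Theorems 4.1 and 3.2

**Proof of Theorem 4.1.** Fix $\eta$ and work on $\mathcal E$. Put
$$a_L=\frac{|u_{L,1}(x_1)|}{\sqrt{(L-1)\wedge N}} .$$
By (9), $|\widehat\Psi_L(x_1)|\ge a_L/\sqrt R$. Below, $O_{\mathbb P}$ denotes a bound in probability on $\mathcal E$ that is uniform in $m,N,L$ and $T$.

Apply Lemma A.1(a) to $u_m$ and $u_m(x_1)$. With (9), this gives
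$$\|u_{L,1}\|=O_{\mathbb P}(|u_{L,1}(x_1)|),\qquad\|\widehat\Psi_L\|=O_{\mathbb P}(a_L).\tag{15}$$

Fix $T$, put $n=(L-1)\wedge TN$, and let $\Pi$ be the first row of $M_{L,n}$. Iterating Lemma A.1(c) gives $\mathbb E_m|u_n(x_1)|^{-1/2}\le C_T$ on $\mathcal G$. Apply Lemma A.1(a) to $h_n-\widehat h_n$ and $u_n(x_1)$, and use Lemma A.4. As $m\to\infty$ with $T$ fixed,
$$\|\Pi h_n-\Pi\widehat h_n\|/a_L\to0\tag{16}$$
in probability, uniformly in $N\ge N(m)$ and $L>m$. If $n=L-1$, then $\Pi h_n=\Psi_L$ and $\Pi\widehat h_n=\widehat\Psi_L$, so this is the required estimate.

Suppose instead that $n=TN<L-1$. Lemma A.1(b) gives
$$\|u_n\|=O_{\mathbb P}(e^{-cT}),\qquad\|P_{L-1}-P_n\|=O_{\mathbb P}(Ne^{-2cT}).$$
The second bound, with (15) and the composition estimate, gives
$$\|\Pi\widehat h_n-\widehat\Psi_L\|=O_{\mathbb P}(e^{-2cT}a_L).$$
The first bound and Lemma A.4 show that $\sqrt N\|h_n\|\to0$ in probability when $m\to\infty$ and then $T\to\infty$. In the same limit, Lemma A.5 gives $\|\Psi_L-\Pi h_n\|/\|\Pi h_n\|\to0$, while (15) and (16) show that $\|\Pi h_n\|/a_L$ stays tight.

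Choosing $T$ large and then $m$ large, we obtain for every $\varepsilon>0$
$$\lim_{m\to\infty}\ \sup_{N\ge N(m),\,L>m}\mathbb P\big(\mathcal E,\ \|\Psi_L-\widehat\Psi_L\|>\varepsilon a_L\big)=0.\tag{17}$$
The norm of $\mathcal A_r$ controls that of $C^k(\Omega)$, and $\eta$ was arbitrary. ∎

**Proof of Theorem 3.2.** It suffices to obtain a failure probability bounded by a fixed multiple of $\eta$.

*Large widths.* Equations (15) and (17) give (4) for some $m$, all $N\ge N(m)$ and all $L>m$. For $L\le m$, use Lemma A.2 and apply Lemma A.1(a) to $h_{L-1}$ and $h_{L-1}(x_1)$. Only finitely many widths remain.

*A fixed width.* Use the norm $\|f\|=\sup_{D_r}|f|$. For this norm, Lemma A.1 and (12) hold with constants that depend on $N$ but not on $r$. Upper bounds follow by expanding $f(\zeta)$ in the standard basis of $\mathbb C^N$. Lower bounds follow by evaluating at a point where $|f(\zeta)|\ge\|f\|/2$. The proof of Lemma A.5 uses only these estimates, so that lemma also holds, with constants depending only on $N$.

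Choose $b$ so that its relative error is at most $1/2$ and its failure probability is at most $\eta$. Let $n$ be the first $\ell\ge2$ with $\|W_\ell\|_{\rm op}\le b/(2\sqrt N)$. This stopping time is almost surely finite, and $\sqrt N|h_n|\le b/2$ on $\Omega$.

Almost surely $h_n(x_1)\ne0$. So there are deterministic $n_1,r,R_1$ such that, with probability at least $1-\eta$,
$$n\le n_1,\qquad\sqrt N\|h_n\|\le b,\qquad\|h_n\|\le R_1|h_n(x_1)|.$$
For $L>n_1$, apply Lemma A.5 at time $n$, once on $D_r$ and once at $x_1$. Outside probability $2\eta$, it gives $\|\Psi_L\|\le2\|v\|$ and $|\Psi_L(x_1)|\ge|v(x_1)|/2$. Lemma A.1(a) bounds $\|v\|/|v(x_1)|$ in probability, which proves (4). The depths $L\le n_1$ contribute finitely many almost surely finite ratios.

*Frequencies.* Let $\bar x$ be the centre of $\Omega$. For small $\kappa>0$, the coordinatewise map $y=\sin(\kappa(x-\bar x))$ is biholomorphic near $\Omega$ and sends $\Omega$ onto a box. By (4), $\Psi_L/|\Psi_L(x_1)|$ is a holomorphic function of $y$, bounded by $R$ on a fixed neighbourhood of that box.

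By Bernstein's theorem, its Chebyshev expansion truncated at degree $d$ in each variable has error at most $Ce^{-cd}$. This truncation is a trigonometric polynomial in $x$, with frequencies of norm at most $\kappa d\sqrt{n_0}$. Enlarging $R$ gives (5). ∎

### A.7 Proof of Theorem 3.1

By (4), $\Psi_L/|\Psi_L(x_1)|$ is tight in $C^\infty(\Omega)$. It therefore suffices, in both parts, to find the finite-dimensional limits. By Theorem 4.1, we may replace $\Psi_L$ by $\widehat\Psi_L$, take the limit at fixed $m$, and then let $m\to\infty$.

Write the $N\times p$ matrix $(u_m(x_a))_a$ in polar form as $O_0\Gamma_{N,m}$, with $O_0^{\mathsf T}O_0=NI$. By Lemma A.2, $\Gamma_{N,m}\to\Gamma$ in this iterated limit. Put
$$O_k=M_{m+k,m}O_0,\qquad V^N_k=O_k^{\mathsf T}O_k/N,\qquad A^N_k=\frac1{2N}\sum_{i<k}V_i^N ,$$
and let $\theta_k\in\mathbb R^p$ be the first row of $O_k$. Then
$$\widehat\Psi_L(x_a)=\frac{(\Gamma_{N,m}\theta_{L-m})_a}{\sqrt{m+2N(\Gamma_{N,m}A^N_{L-m-1}\Gamma_{N,m})_{aa}}}.\tag{18}$$
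We condition on $\mathcal F_m$. The arguments below apply to any deterministic sequence of matrices $O_0$.

**Step 1: finite ratios.** The process $V_k^N$ is a martingale. Writing $V=V_k^N$, the conditional covariance of entries $ab$ and $cd$ of its next increment is
$$\frac1N\Big(V_{ac}V_{bd}+V_{ad}V_{bc}-\frac6{5N^2}\sum_iO_{k,ia}O_{k,ib}O_{k,ic}O_{k,id}\Big).$$
Stop the process when an eigenvalue leaves a fixed compact subinterval of $(0,\infty)$. By (7), the last term in parentheses is $O(1/N)$ in $L^1$ for $k\ge1$. It is bounded for $k=0$. The increments have fourth moments $O(N^{-2})$.

By Itô's formula, $V_s=X_sX_s^{\mathsf T}$ is a local martingale with covariation $2(V_{ac}V_{bd}+V_{ad}V_{bc})\,ds$. It stays positive definite. On that cone the coefficients are smooth and nondegenerate, so they determine its law. The diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1) and localization give $V^N_{\lfloor2Ns\rfloor}\Rightarrow V_s$, locally uniformly in $s$.

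Given $O_k$, the vector $\theta_{k+1}$ is a sum of independent terms with total covariance $V_k^N$. The bound on $N^{-2}\sum_{i,a}O_{k,ia}^4$ above is Lyapunov's condition. Hence, if $k\ge1$ and $k/(2N)\to t<\infty$,
$$(A_k^N,\theta_{k+1})\Rightarrow(A_t,X_tg).\tag{19}$$
For $t=0$ we also have $2NA_k^N/k\to I$. Substituting in (18) proves part 2.

**Step 2: the direction freezes.** Suppose $L/N\to\infty$, and put $k=2TN$ for an integer $T$. By Lemma A.1(b), $A^N_{L-m-1}-A^N_k$ tends to zero in probability as $T\to\infty$, uniformly in $N$ and in $L>m+k$.

By Itô's formula, $\log V_{aa}$ is a Brownian motion with drift $-2$ and constant variance. For $a\ne b$, the same holds for $\log(V_{aa}V_{bb}-V_{ab}^2)$ with drift $-6$. Thus $V_{ab}^2/(V_{aa}V_{bb})\to1$ almost surely. It follows that the top eigenvalue $\lambda_1$ of $V_T$ satisfies $\lambda_1/\operatorname{tr}V_T\to1$.

Let $v$ be a top eigenvector of $V_k^N$, of Euclidean length one, and write $O_k=(O_kv)v^{\mathsf T}+E$. Then
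$$\|E\|^2/|O_kv|^2=\operatorname{tr}V_k^N/\lambda_1(V_k^N)-1 .$$
This tends to zero in probability when $N\to\infty$ and then $T\to\infty$.

Write $[\theta]$ for the line spanned by $\theta$. Lemma A.1(a), applied to $E$ and $O_kv$, shows that both $[\theta_{k+1}]$ and $[\theta_{L-m}]$ approach $[v]$, uniformly in $L$. By (19), it remains to find the limit of $(A_T,[X_Tg])$ as $T\to\infty$.

**Step 3: the limit.** Rider and Valkó (2016, Theorem 1) prove the following. If $dX=X\,dB+(\frac12-\mu)X\,ds$ with $X_0=I$ and $2\mu>p-1$, then $A_\infty^{-1}$ is standard Wishart with $2\mu$ degrees of freedom. In (3) we have $2\mu=p+1$.

We also need an independence property, which we derive by the method of their Section 3. We have $A_\infty=A_s+X_sA'X_s^{\mathsf T}$, where $A'$ is a copy of $A_\infty$ independent of the past. So the conditional density of $A_\infty$ at a matrix $a>A_s$ is a constant times
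$$(\det X_s)^{p+1}\det(a-A_s)^{-(p+1)}\exp\Big(-\tfrac12\operatorname{tr}\big(X_s^{\mathsf T}(a-A_s)^{-1}X_s\big)\Big).$$

By Jacod's (1985) theorem, when $A_\infty$ is added to the initial $\sigma$-field, the drift of $B$ is its covariation with the logarithm of this density. Therefore
$$d\widetilde B=dB-\big((p+1)I-X_s^{\mathsf T}(A_\infty-A_s)^{-1}X_s\big)ds$$
defines a matrix Brownian motion independent of $A_\infty$.

Put $\widetilde X_s=A_\infty(A_\infty-A_s)^{-1}X_s$. The product rule gives
$$d\widetilde X=\widetilde X\,d\widetilde B+(\tfrac p2+1)\widetilde X\,ds,\qquad\widetilde X_0=I .$$
So $\widetilde X$ is independent of $A_\infty$. Direct integration gives
$$\widetilde A_T:=\int_0^T\widetilde X_s\widetilde X_s^{\mathsf T}ds=A_\infty(A_\infty-A_T)^{-1}A_T,\qquad\text{so}\qquad A_T^{-1}X_T=\widetilde A_T^{-1}\widetilde X_T .$$

The law of the last matrix is invariant under orthogonal conjugation. Hence $[A_T^{-1}X_Tg]$ is uniform and independent of $A_\infty$. Since $A_T\to A_\infty$, we get $(A_T,[X_Tg])\Rightarrow(A_\infty,[A_\infty g])$.

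Replacing $W_L$ by $-W_L$ changes the sign of the numerator of (18) and leaves its denominator unchanged. So the sign of $\theta_{L-m}$ is conditionally uniform. The limit of (18), divided by the modulus of its first coordinate, is therefore the vector
$$\bigg(\frac{(\Gamma A_\infty g)_a}{\sqrt{(\Gamma A_\infty\Gamma)_{aa}}}\bigg)_{a\le p}\tag{20}$$
normalized in the same way.

It remains to compare (20) with (2). Project the first $p$ Gaussian vectors defining $S$ onto the orthogonal complement of the last one. The upper $p\times p$ block $A$ of $S^{-1}$ is the inverse of their Gram matrix, so it has the law of $A_\infty$. By block inversion, the first $p$ entries of the last column of $S^{-1}$ form the vector $Ag/\sqrt{S_{p+1,p+1}}$, where
$$g_a=-S_{a,p+1}/\sqrt{S_{p+1,p+1}} .$$
This $g$ is standard Gaussian and independent of $A$. So (2) and (20) agree in law up to a positive scalar factor, which proves part 1. ∎

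### A.8 Proof of Proposition 3.1

**Part 1.** Let $c_\ell$ be the correlation of $x$ and $x'$ under $K_\ell$, and let $q,q'$ be the two variances. By (1), convexity of $\sinh$, and Cauchy–Schwarz on its power series,
$$|c_{\ell+1}|=\frac{\sinh(|c_\ell|\sqrt{qq'})}{\sqrt{\sinh q\,\sinh q'}}\le|c_\ell|.$$
The equality $|c_1|=1$ would make $\sin(w\cdot x+b)$ and $\sin(w\cdot x'+b)$ proportional as functions of the first-layer parameters. Taylor expansion then forces $x'=x$, or $\beta=0$ and $x'=-x$. The second case is excluded because $\Omega$ is convex and omits $0$.

Hence $|K_\infty(x,x')|<1$. Given $X$, the numerators at $x$ and $x'$ in (3) or (20) form a nondegenerate Gaussian pair. Their ratio has no atom.

**Part 2.** If $K_1(x,x')=0$, then $K_\infty(x,x')=0$. Take $x$ as the reference point, so that $p=2$ and $\Gamma=I$. The matrix $A_\infty^{-1}$ is distributed as the Gram matrix of two standard Gaussian vectors in $\mathbb R^3$. Their lengths $l_1,l_2$ and the cosine $U$ of their angle are independent, and $U$ is uniform on $[-1,1]$.

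The ratio of the two coordinates of (20) is
$$Z=\frac{Y-U}{1-UY},\qquad Y=\frac{l_2g_1}{l_1g_2}.$$
The density of $Y$ is at most $\pi^{-1}\,\mathbb El_1\,\mathbb El_2^{-1}=4/\pi^2$. The event $|Z|\le\varepsilon$ confines $Y$ to an interval of length $2\varepsilon(1-U^2)/(1-U^2\varepsilon^2)$. Therefore
$$\limsup_{\varepsilon\to0}\frac{\mathbb P(|Z|\le\varepsilon)}{2\varepsilon}\le\frac8{3\pi^2}<\frac1\pi .$$
The law of $Z$ is invariant under $Z\mapsto-Z$ and $Z\mapsto1/Z$. A ratio of jointly centred Gaussian variables with these symmetries is standard Cauchy, whose density at zero is $1/\pi$. So $Z$ is not such a ratio.

**Part 3.** Here $\Psi_L(0)=0$. If (4) held with $\eta=1/2$, Cauchy's estimate would give $|\Psi_L(x)|\le C\|x\|\,|\Psi_L(x_1)|$ with probability at least $1/2$, for all $N$ and $L$.

Let $N,L\to\infty$ with $L/N\to0$. For $x\ne0$, apply Theorem 3.1 on small boxes around $x$ and $x_1$. Both $\sqrt L\,\Psi_L(x)$ and $\sqrt L\,\Psi_L(x_1)$ tend to $\mathcal N(0,1)$. This contradicts the bound when $x$ is close enough to $0$. ∎
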